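# Conjugate Families of Normalized Random Measures under General Sampling Schemes

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Under exchangeable sampling, the Dirichlet process is the only conjugate normalized homogeneous random measure with independent increments. Here the assumption on the sampling scheme is removed. We fix the Laplace exponent, let the parameter measure vary, and ask whether some experiment has its posterior in the resulting family. The question is answered completely for parameter measures with a diffuse part and experiments that create a bounded, not identically zero, number of atoms. The conjugate families form an infinite-dimensional class, described by one differential equation. If an update rescales the parameter and adds mass at one point, then its law is unique, and it is a step of a randomly reinforced Pólya urn. Characterizations of the Dirichlet and normalized generalized gamma processes follow.

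Key words: Bayesian non-parametrics, branching process, conjugacy, Dirichlet process, martingale posterior, normalized random measure with independent increments, randomly reinforced urn

## 1. Introduction

Ferguson (1973) showed that a Dirichlet process is updated by adding a point mass to its parameter measure. Regazzini *et al.* (2003) obtained many other priors by normalizing random measures with independent increments, and it was natural to hope for similar updating rules. James *et al.* (2006) proved that, for exchangeable observations, no other homogeneous member of this class is conjugate. Later work has kept the sampling model and weakened the requirement. James *et al.* (2009) describe the posterior conditionally on a latent variable, in general with a new Lévy measure and with fixed jumps of a different type. Lijoi *et al.* (2008) study quasi-conjugacy. See Lijoi *et al.* (2026) for a recent review.

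Conjugacy, however, is a joint property of a family of priors and a sampling scheme, and exchangeable sampling is no longer the only scheme in use. Conditionally identically distributed sequences (Berti *et al.*, 2004; Bassetti *et al.*, 2010) and martingale posteriors (Fong *et al.*, 2023) also lead to a random probability measure and to its conditional law given the data. We therefore ask which normalized random measures are conjugate for *some* experiment, and what that experiment must be.

Let $\mathbb X$ be an uncountable Polish space. By an *exponent* we mean the Laplace exponent $\psi$ of a subordinator, possibly with drift, such that $\psi(\infty)=\infty$. A *parameter* is a finite non-null measure $\alpha$ on $\mathbb X$, and $a=\alpha(\mathbb X)$. Let $\xi_\alpha$ be the random measure with

$$\mathbb E\big[e^{-\xi_\alpha(f)}\big]=\exp\Big\{-\int\psi(f)\,d\alpha\Big\},\qquad f\ge0,$$

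and let $Q_\alpha$ be the law of $\tilde P=\xi_\alpha/\xi_\alpha(\mathbb X)$. Following James *et al.* (2006), we call $\tilde P$ a normalized homogeneous random measure with independent increments (normalized HRMI). It satisfies $\mathbb E[\tilde P]=\alpha/a$, and $\tilde P(B)>0$ a.s. whenever $\alpha(B)>0$. The family of all $Q_\alpha$ with exponent $\psi$ is denoted by $\mathscr Q_\psi$. For $\psi(u)=\log(1+u)$ it is the family of Dirichlet processes.

An *experiment* for $Q_\alpha$ is any $\sigma$-field $\mathscr G$, representing the data, on a probability space carrying $\tilde P\sim Q_\alpha$. Nothing is assumed about the law of the data given $\tilde P$, which may in particular depend on $\alpha$. The experiment is *conjugate* if the law of $\tilde P$ given $\mathscr G$ is $Q_\beta$ for a $\mathscr G$-measurable random parameter $\beta$. In that case

$$Q_\alpha=\mathbb E[Q_\beta].\tag{1}$$

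Conversely, any $\beta$ satisfying (1) defines a conjugate experiment. The *order* of the experiment is the essential supremum of the number of atoms of $\beta$ that are not atoms of $\alpha$. A sample of size $n$ from a Dirichlet process with diffuse parameter has order $n$.

For parameters with a non-null diffuse part, we determine all exponents that admit a conjugate experiment of finite non-zero order. We also determine all conjugate experiments of Ferguson's form, $\beta=C\alpha+R\delta_X$. No regularity of the Lévy measure, and no independence or moment condition on $(C,R,X)$, is assumed.

The updates that emerge are not new as stochastic processes. They generate generalized Ottawa sequences (Bassetti *et al.*, 2010). In the manner of Athreya & Karlin (1968), they can be embedded in continuous-state branching processes, whose limiting frequencies are known to be normalized subordinators (Grey, 1974; Duquesne & Labbé, 2014). The existence statements below should be read in that light. The contribution of this paper is the converse: conjugacy alone forces the branching structure and fixes the law of the update. The main obstacle is that normalization hides the scale of $\xi_\alpha$ (on this point see also Catalano & Lavenant, 2023), so that (1) is not an identity between Laplace functionals.

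Section 2 introduces the relevant exponents and their moments. Section 3 contains the characterization. Proofs are collected in two appendices.

## 2. Exponents of reinforcement type

An exponent is a smooth increasing bijection of $(0,\infty)$, so we can define a function $g$ by

$$g(\psi(u))=u\,\psi'(u).\tag{2}$$

Concavity gives $0<g(t)\le t$. The function $g$ determines $\psi$ up to the change $\psi(u)\mapsto\psi(cu)$, which does not affect $Q_\alpha$. We say that $\psi$ is of *reinforcement type* if

$$g(t)=\lambda\{\kappa t+1-\varphi(t)\},\qquad \varphi(t)=\int e^{-rt}F(dr),\tag{3}$$

for some real $\lambda\neq0$ and $\kappa$ and some probability measure $F$ on $(0,\infty)$.

Letting $t\to\infty$ shows that $(\lambda,\kappa,F)$ is unique. The bounds on $g$ imply that either $\lambda>0$ and $\kappa\ge0$, or $\lambda<0$ and $\kappa<0$. They also imply that $F$ has a finite mean $\bar r$ and that

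$$\gamma:=g'(0+)=\lambda(\kappa+\bar r)\le1 .$$

When $\lambda>0$ there are no further constraints.

**Proposition 1**

*Let $\kappa\ge0$, let $F$ be a probability measure on $(0,\infty)$ with finite mean $\bar r$, and let $0<\lambda\le1/(\kappa+\bar r)$. Then there is an exponent satisfying (3). It has no drift and is regularly varying at infinity with index $\lambda\kappa<1$.*

Usually $\psi$ has no closed form, but moments can be computed without it.

**Proposition 2**

*Let $\psi$ satisfy (3) with $\lambda>0$, let $\tilde P\sim Q_\alpha$, and put $P_0=\alpha/a$. Then $\operatorname{var}[\tilde P(B)]=P_0(B)\{1-P_0(B)\}\,\mathcal I_a$, where*

$$\mathcal I_a=1-\gamma+\lambda\int\frac{r^2}{a+r}\,F(dr).\tag{4}$$

*If $F$ has finite support and $B_1,\dots,B_k$ are disjoint, then every mixed moment of $\tilde P(B_1),\dots,\tilde P(B_k)$ is a rational function of $a,\alpha(B_1),\dots,\alpha(B_k)$.*

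*Example.* The Dirichlet process has $\lambda=1$, $\kappa=0$ and $F=\delta_1$. The normalized generalized gamma process (Lijoi *et al.*, 2007) has $\psi(u)=(1+u)^\sigma-1$ with $0<\sigma<1$, so that

$$g(t)=\sigma\big\{t+1-(1+t)^{-(1-\sigma)/\sigma}\big\}.$$

It is of reinforcement type, with $\lambda=\sigma$, $\kappa=1$ and $F$ the gamma law of shape $(1-\sigma)/\sigma$ and unit scale.

The choice $F=\delta_1$, $\lambda=1/(1+\kappa)$ gives priors with any index of regular variation in $[0,1)$ and with rational moments. For them $\mathcal I_a=\{(1+\kappa)(a+1)\}^{-1}$. Negative $\lambda$ also occurs: $\psi(u)=u+\sqrt{u^2+2u}$ has $g(t)=t-t/(2+t)$. The stable exponent $u^\sigma$ has $g(t)=\sigma t$ and is not of reinforcement type.

## 3. Characterization of the conjugate families

The first main result identifies the families that can be conjugate.

**Theorem 1**

*Let $\alpha$ have a non-null diffuse part. Then $Q_\alpha$ admits a conjugate experiment of finite non-zero order if and only if $\psi$ is of reinforcement type. In that case it admits one of order one.*

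Thus a single such experiment, for a single prior, forces (3). Raising the order from one to any finite number produces no further families.

The second main result identifies the experiment. Throughout, $W$ denotes a standard exponential random variable.

**Theorem 2**

*Let $\alpha$ have a non-null diffuse part, and let $(C,R,X)$ be any random element of $(0,\infty)^2\times\mathbb X$. Then*

$$Q_\alpha=\mathbb E\big[Q_{C\alpha+R\delta_X}\big]$$

*if and only if $\psi$ satisfies (3) with $\lambda>0$ and*

$$C,\ R,\ X\ \text{are independent},\qquad C\overset{d}{=}1+\frac{\kappa W}{a},\qquad R\sim F,\qquad X\sim\frac{\alpha}{a}.\tag{5}$$

*The 'if' part holds for every parameter $\alpha$.*

In words, a point is drawn from the prior guess, a mass $\kappa W$ is spread proportionally over the current parameter, and a mass $R$ is placed at the point drawn.

To iterate this, define a *one-point scheme* for $\tilde P\sim Q_\alpha$ as a filtration $(\mathscr G_n)_{n\ge0}$, with $\mathscr G_0$ trivial, and an adapted sequence $(C_n,R_n,X_n)_{n\geq1}$ in $(0,\infty)^2\times\mathbb X$, such that the law of $\tilde P$ given $\mathscr G_n$ is $Q_{\alpha_n}$, where

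$$\alpha_0=\alpha,\qquad \alpha_n=C_n\alpha_{n-1}+R_n\delta_{X_n}.$$

Write $a_n=\alpha_n(\mathbb X)$. We say that the scheme *identifies* $\tilde P$ if $\alpha_n(B)/a_n\to\tilde P(B)$ a.s. for every Borel set $B$.

**Theorem 3**

*Let $\alpha$ have a non-null diffuse part. A one-point scheme exists if and only if $\psi$ satisfies (3) with $\lambda>0$. In every such scheme, the law of $(C_n,R_n,X_n)$ given $\mathscr G_{n-1}$ is (5) with $\alpha_{n-1}$ in place of $\alpha$. The scheme identifies $\tilde P$ if and only if $\gamma=1$.*

Hence the conjugate one-point schemes that identify $\tilde P$ are exactly the urns (5), with any $\kappa\ge0$ and any $F$ of finite mean. For each of them the martingale posterior after $n$ steps is exactly $Q_{\alpha_n}$. When $\kappa=0$ the scheme is the Pólya sequence with i.i.d. reinforcements. Grouping the colours into two sets, (4) then gives the variance of the limit proportion studied by Aletti *et al.* (2007).

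The Dirichlet process is singled out when the points are the only data. Exchangeability need not be assumed for this.

**Corollary 1**

*Let $\alpha$ have a non-null diffuse part, and consider a one-point scheme with $\mathscr G_1=\sigma(X_1)$. Then $\psi(u)=r^{-1}\log\{1+(cu)^\gamma\}$ for some $r,c>0$, and $(X_n)$ is the Pólya sequence of Blackwell & MacQueen (1973) with parameter $\alpha/r$. If the scheme identifies $\tilde P$, then $\tilde P$ is a Dirichlet process.*

One may instead keep ordinary sampling and regard $C$ and $R$ as latent variables.

**Corollary 2**

*Let $\tilde P\sim Q_\alpha$ and, given $\tilde P$, let $X\sim\tilde P$. The following are equivalent.*

(i) *For every diffuse $\alpha$, the law of $\tilde P$ given $X$ is a mixture of the laws $Q_{c\alpha+r\delta_X}$, $c,r>0$.*

(ii) *Up to positive factors multiplying $\psi$ and $u$, either $\psi(u)=\log(1+u)$ or $\psi(u)=(1+u)^\sigma-1$ with $0<\sigma<1$.*

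*In that case, the points $X_n$ in theorem 3 are, given $\tilde P$, i.i.d. with law $\tilde P$.*

The implication from (ii) to (i) is a reformulation of the posterior descriptions of Ferguson (1973) and James *et al.* (2009). Related generalized gamma representations appear in James (2019).

*Example (continued).* For $\sigma=1/2$, which gives the normalized inverse Gaussian process, both added masses are standard exponential. The rule

$$X_n\mid\mathscr G_{n-1}\sim\frac{\alpha_{n-1}}{a_{n-1}},\qquad \alpha_n=\alpha_{n-1}+W_n\frac{\alpha_{n-1}}{a_{n-1}}+R_n\delta_{X_n}$$

generates an exchangeable sample from this prior, and it is the only one-point scheme for it.

Finally, little would be gained by letting the posterior have a different non-random exponent.

**Proposition 3**

*Let $\tilde P$ be a normalized HRMI with exponent $\psi_0$, whose parameter has a non-null diffuse part. Suppose that some experiment has posterior $Q_\beta\in\mathscr Q_\psi$, for a non-random exponent $\psi$, and has finite non-zero order in the sense above. Then $\psi$ is of reinforcement type, and either $\mathscr Q_{\psi_0}=\mathscr Q_\psi$ or $\psi_0(u)$ is proportional to a power of $u$.*

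The second alternative does occur, for a normalized stable prior and generalized gamma posteriors. This is shown after the proof of corollary 2.

## 4. Concluding remarks

Among one-point schemes, conjugacy is equivalent to the reinforcement rule (5). The Dirichlet process is the case in which $\tilde P$ is identified and the added masses are not random.

Our results do not classify experiments for purely atomic parameters, experiments of infinite order, or posteriors with a random exponent. The restriction on the order cannot simply be deleted. Take $\psi(u)=u^{1/2}+u^{1/4}$ and put $x(t)=\sqrt{t+1/4}-1/2$. Then $g(t)=t/2-x(t)/4$ is not of the form (3). On the other hand, $\psi(u/16)=\psi_1(\psi(u))$, where $\psi_1(t)=\{t+x(t)\}/4$ is an exponent. If $\beta$ is the unnormalized random measure with exponent $\psi_1$ and parameter $\alpha$, then $\xi_\beta$ has the law of $\xi_\alpha/16$, so (1) holds.

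## Appendix A

### Construction and moment calculations

In both appendices we put $h(v)=\psi(e^v)$. This is an increasing bijection from $\mathbb R$ onto $(0,\infty)$, and $h'=g(h)$. Integrals in $v$ are over $\mathbb R$. Equation (3) can be written as

$$\varphi(h)=1+\kappa h-h'/\lambda.\tag{6}$$

We repeatedly use Frullani's formula

$$\log\frac ST=\int\big\{\exp(-e^vT)-\exp(-e^vS)\big\}\,dv,\qquad S,T>0.\tag{7}$$

Its integrand has constant sign, so Fubini's theorem applies whenever $\log(S/T)$ is bounded.

*Proof of proposition 1*

The argument is the usual construction of the limit of a supercritical branching process. Bernstein functions are closed under composition and under pointwise limits (Schilling *et al.*, 2012, chapter 3).

The function $g$ in (3) is a Lipschitz Bernstein function with $0<g(t)\le\gamma t$. Hence the solution of $h'=g(h)$, $h(0)=1$, is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. For $\tau>0$, the flow $\Phi_\tau$ defined by $\Phi_\tau(h(v))=h(v+\tau)$ is the limit of the $n$-fold iterates of $t\mapsto t+\tau g(t)/n$. It is therefore a Bernstein function. As $\gamma\le1$, so is $u\mapsto\Phi_\tau(h(-\tau)u^\gamma)$.

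The last expression equals $h(v_\tau)$, where $h(v_\tau-\tau)/h(-\tau)=u^\gamma$. Since $h'/h\to\gamma$ at $-\infty$, we have $v_\tau\to\log u$ as $\tau\to\infty$. Thus $\psi(u)=h(\log u)$ is a Bernstein function, with $\psi(0+)=0$ and $\psi(\infty)=\infty$. The remaining claims follow from $u\psi'(u)/\psi(u)\to\lambda\kappa<1$ as $u\to\infty$. ∎

*Proof of proposition 2*

Define $V_n^\rho$ by $V_n^\rho(\psi(u))=e^{\rho\psi(u)}u^n(-d/du)^ne^{-\rho\psi(u)}$. By (2),

$$V_0^\rho=1,\qquad V_{n+1}^\rho=(n+\rho g)V_n^\rho-g\,(V_n^\rho)'.$$

After the substitution $t=\psi(u)$, formula (12) of James *et al.* (2006) states that, for disjoint sets and $n=\sum_j n_j\geq1$,

$$\mathbb E\Big[\prod_j\tilde P(B_j)^{n_j}\Big]=\frac1{(n-1)!}\int_0^\infty e^{-at}\prod_jV_{n_j}^{\alpha(B_j)}(t)\,\frac{dt}{g(t)}.$$

Applying this to $\tilde P(B)\tilde P(B^c)$ gives the variance formula, with

$$1-\mathcal I_a=a^2\int_0^\infty e^{-at}g(t)\,dt=\lambda\Big\{\kappa+\int\frac{ar}{a+r}F(dr)\Big\}.$$

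This is (4). By induction, for $n\ge1$ the function $V_n^\rho$ is $g$ times a polynomial in $\rho,g,g',\dots$. If $F$ has finite support, the integrand is thus a finite sum of terms $t^le^{-(a+r)t}$, with coefficients polynomial in the $\alpha(B_j)$. Each term has a rational integral. ∎

The following lemma gives the 'if' parts of theorems 1 and 2.

**Lemma 1**

*Let $\psi$ satisfy (3) and let $\alpha$ be any parameter. Fix $\tau\in(0,\infty]$, with $\tau<a/|\kappa|$ if $\kappa<0$. If $W$, $R\sim F$ and $X\sim\alpha/a$ are independent, then (1) holds for*

$$\beta=\Big(1+\frac{\kappa\min(W,\tau)}a\Big)\alpha+\mathbf 1\{W<\tau\}\,R\,\delta_X .$$

*Proof of lemma 1*

For a simple function $f>0$, put $L_\beta(v,f)=\exp\{-\int h(v+\log f)\,d\beta\}$. By (7), the mean of $\log\tilde P(f)$ under $\mathbb E[Q_\beta]$ is

$$\int\mathbb E\big[L_\beta(v,1)-L_\beta(v,f)\big]\,dv.$$

The function $s(v)=a^{-1}\int h(v+\log f)\,d\alpha$ increases from $0$ to $\infty$. Using (6),

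$$\begin{aligned}
\mathbb E[L_\beta(v,f)]&=e^{-as}\Big\{e^{-\tau(1+\kappa s)}+\Big(1+\kappa s-\frac{s'}\lambda\Big)\int_0^\tau e^{-x(1+\kappa s)}dx\Big\}\\
&=L_\alpha(v,f)-\frac{s'}\lambda\int_0^\tau e^{-x}e^{-(a+\kappa x)s}\,dx .
\end{aligned}$$

The subtracted term has integral $\lambda^{-1}\int_0^\tau e^{-x}(a+\kappa x)^{-1}dx$ with respect to $v$. This is finite and does not depend on $f$. Hence $\log\tilde P(f)$ has the same mean under $\mathbb E[Q_\beta]$ as under $Q_\alpha$.

Apply this to $f=1+\varepsilon f_1$, with $f_1$ any real simple function, and expand in $\varepsilon$. All moments of the bounded variable $\tilde P(f_1)$ agree under the two laws, so the laws coincide. ∎

## Appendix B

### Characterization of the conjugate families

The plan is to convert (1) into an identity between Schwartz distributions. The prior contributes a measure, while each new atom of $\beta$ contributes one derivative. The derivatives of highest order must then cancel in all directions normal to a certain surface, and this yields (3).

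To cover proposition 3 as well, we assume in lemmas 2 and 3 that $\mathbb E[Q_\beta]$, formed with exponent $\psi$, is the law of the normalized HRMI with parameter $\alpha$ and exponent $\psi_0$. Put $h_0(v)=\psi_0(e^v)$. In the theorems, $\psi_0=\psi$.

Let $A$ be a Borel set with $\alpha(A)>0$ that contains no atom of $\alpha$ and, almost surely, at most $m$ atoms of $\beta$, where $1\le m<\infty$. Let $r_1\ge\dots\ge r_m\ge0$ be the masses of these atoms, completed by zeros, and let $b$ be the diffuse mass of $\beta$ on $A$. Under the prior, the restriction of $\tilde P$ to $A$ is a.s. not carried by a finite set. Hence $b>0$ a.s. Let $B$ be a Borel set disjoint from $A$, possibly empty.

A *list* is a finite sequence of distinct reals $w_0=0,\ w_1=1,\ w_2,\dots,w_d$. For $y\in\mathbb R^{d+1}$ write $Y=(y_i-y_0)_{1\le i\le d}$. A *test function* is a function of the form

$$\Psi(y)=e^{-y_0}\eta(Y),\qquad\eta\in C_c^\infty\big((0,\infty)\times\mathbb R^{d-1}\big).$$

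Define vectors $y$, $z_j$ and $y^0$, depending on $v$, by

$$y_i=b\,h(v+w_i),\qquad z_{ji}=e^{-r_jh(v+w_i)},\qquad y^0_i=\alpha(A)\,h_0(v+w_i).$$

For smooth $\Psi$ put

$$\mathcal L\Psi(v)=e^{-\beta(B)h(v)}\Big[\prod_{j=1}^m(-z_j\cdot\nabla)\Psi\Big](y),\qquad \mathcal L_0\Psi(v)=e^{-\alpha(B)h_0(v)}\Psi(y^0),$$

where the $z_j$ are held constant in the differentiation. A factor with $r_j=0$ leaves a test function unchanged. Since $e^{-ch}$ decreases from $1$ to $0$,

$$\int\big\{e^{-ch(v)}-e^{-ch(v+1)}\big\}\,dv=1\qquad\text{for every }c>0.\tag{8}$$

**Lemma 2**

*For every list and every test function, $\mathbb E\int\mathcal L\Psi\,dv=\int\mathcal L_0\Psi\,dv$.*

*Proof of lemma 2*

Let $\pi=(\pi_0,\dots,\pi_d)$ be a probability vector. Given a finite measure $\xi$, multiply its atoms in $A$ by independent factors, equal to $e^{w_i}$ with probability $\pi_i$. Multiply its diffuse part on $A$ by $\sum_i\pi_ie^{w_i}$. Let $S_\pi$ be the resulting mass of $A\cup B$. For $\xi=\xi_\beta$, the marking theorem for Poisson processes gives

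$$\mathbb E\big[\exp(-e^vS_\pi)\mid\beta\big]=e^{-\beta(B)h(v)}\,e^{-\pi\cdot y}\prod_j\pi\cdot z_j .$$

This is $\mathcal L$ applied to the function $e^{-\pi\cdot y}$. Under the prior one obtains $\mathcal L_0$ applied to the same function.

The variable $\log\{S_\pi/\xi(A\cup B)\}$ is bounded, and its law depends only on the law of the normalization of $\xi$. Its mean is therefore the same in the two cases. Put $\varepsilon=1/(2d+2)$ and $\Delta=(-1,1,0,\dots,0)$. Using (7) for $\pi$ and for $\pi+\varepsilon\Delta$ and subtracting, we obtain the asserted identity for

$$\Psi_\pi(y)=e^{-\pi\cdot y}-e^{-(\pi+\varepsilon\Delta)\cdot y}=e^{-\pi\cdot y}\big(1-e^{-\varepsilon Y_1}\big),$$

whenever all $\pi_i>\varepsilon$.

Now let $\pi$ be complex, with $\sum_i\pi_i=1$ and all $\operatorname{Re}\pi_i>\varepsilon$. Apart from the factor $e^{-\beta(B)h(v)}\le1$, the function $\mathcal L\Psi_\pi$ equals

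$$e^{-\pi\cdot y}\big(1-e^{-\varepsilon Y_1}\big)\prod_j\pi\cdot z_j+e^{-(\pi+\varepsilon\Delta)\cdot y}\Big\{\prod_j\pi\cdot z_j-\prod_j(\pi+\varepsilon\Delta)\cdot z_j\Big\}.$$

Consequently, for a constant $K$ depending only on $d$ and $m$,

$$|\mathcal L\Psi_\pi|\le K(1+|\pi|)^m\Big\{e^{-\varepsilon y_0}-e^{-\varepsilon y_1}+\sum_j(z_{j0}-z_{j1})\Big\}.\tag{9}$$

By (8), the expression in braces has integral at most $m+1$, whatever $\beta$ is. The same type of bound holds for $\mathcal L_0\Psi_\pi$. Both sides of the identity are thus holomorphic in $(\pi_1,\dots,\pi_d)$ on this convex domain. They agree at its real points, hence everywhere on it.

Let $\pi^*$ be the uniform probability vector. For $\theta\in\mathbb R^d$, define $\pi(\theta)$ by $\pi(\theta)\cdot y=\pi^*\cdot y+\mathrm i\,\theta\cdot Y$. Every test function has the form $\Psi_{\pi^*}(y)\zeta(Y)$ with $\zeta\in C_c^\infty(\mathbb R^d)$. By Fourier inversion it equals $\int\hat\zeta(\theta)\Psi_{\pi(\theta)}\,d\theta$, with $\hat\zeta$ rapidly decreasing. The bound (9) allows us to integrate the identity for $\Psi_{\pi(\theta)}$ against $\hat\zeta$. ∎

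By (8), $M=(e^{-y_0}-e^{-y_1})\,d\mathbb P\,dv$ is a probability measure on $\Omega\times\mathbb R$. On this space consider the random function $\mathbf y=b\,h(v+\cdot)$. Let $N_{\mathbf y}$ be the conditional law under $M$ of $\rho=(r_1/b,\dots,r_m/b)$ given $\mathbf y$.

**Lemma 3**

*For $M$-almost every $\mathbf y$,*

$$\int\prod_{j=1}^m\ell\big(e^{-\rho_j\mathbf y}\big)\,N_{\mathbf y}(d\rho)=0\tag{10}$$

*for all finitely supported signed measures $\ell$ on $\mathbb Q$ such that $\ell(1)=\ell(\mathbf y)=\ell(\mathbf y')=0$.*

*Proof of lemma 3*

Take $B=\varnothing$. Fix a list, a function $\eta$ as above and $G\in C^\infty(\mathbb R^d)$. Choose $\chi\in C_c^\infty(\mathbb R)$ with $\chi^{(m)}(0)=1$, and put $\eta_\delta=\delta^m\chi(G/\delta)\,\eta$.

As $\delta\downarrow0$, the derivatives of $\eta_\delta$ of order less than $m$ tend to zero uniformly. Those of order $m$ stay bounded, and pointwise

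$$\partial_{i_1}\cdots\partial_{i_m}\eta_\delta\to\mathbf 1\{G=0\}\,\eta\,\prod_j\partial_{i_j}G .$$

For $Y$ in the support of $\eta$, the factor $e^{-y_0}$ is at most a constant times $e^{-y_0}-e^{-y_1}$. By (8), dominated convergence applies on both sides of lemma 2. The right-hand side involves no derivatives and tends to zero. Writing $Z_j=(z_{ji}-z_{j0})_{1\le i\le d}$, we get

$$\mathbb E\int e^{-y_0}\,\eta(Y)\,\mathbf 1\{G(Y)=0\}\prod_j\nabla G(Y)\cdot Z_j\;dv=0 .$$

By enlarging the list, we may insert in this integral any smooth compactly supported function of finitely many differences $\mathbf y(w)-\mathbf y(0)$. These differences generate $\sigma(\mathbf y)$, because $\mathbf y(-\infty)=0$. By a monotone class argument, we may insert any bounded measurable function of $\mathbf y$. Now $\eta$ is arbitrary and $z_{ji}=e^{-\rho_j\mathbf y(w_i)}$. Therefore, for almost every $\mathbf y$ with $G(Y)=0$, equation (10) holds for

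$$\ell=\sum_{i=1}^d\partial_iG(Y)\,(\delta_{w_i}-\delta_0).\tag{11}$$

It remains to show that countably many functions $G$ suffice. For a list of rationals, consider the map

$$\Gamma(b,v)=\big(b\{h(v+w_i)-h(v)\}\big)_{1\le i\le d},\qquad (b,v)\in(0,\infty)\times\mathbb R .$$

The measure $\sum_i\ell_i(\delta_{w_i}-\delta_0)$ annihilates $\mathbf y$ and $\mathbf y'$ exactly when $(\ell_1,\dots,\ell_d)$ is orthogonal to the range of $d\Gamma(b,v)$.

If $g$ is linear, then $h$ is exponential and $\Gamma$ has rank one everywhere. Otherwise $1,h,h'$ are linearly independent. In that case, for each $(b,v)$, any rational list can be enlarged to one for which $\Gamma$ has rank two near $(b,v)$.

For each rational list, apply the constant rank theorem on the open set where the rank is locally constant. This set is covered by countably many open sets $U$ with the following property. There are finitely many functions in $C^\infty(\mathbb R^d)$ that vanish on $\Gamma(U)$ and whose gradients at $\Gamma(b,v)$ span the orthogonal complement of the range of $d\Gamma(b,v)$, for every $(b,v)\in U$.

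Use (11) for all rational linear combinations $G$ of these functions, for all $U$ and all rational lists. Only countably many null sets are discarded. Since the left-hand side of (10) is a polynomial in the coefficients of $\ell$, the equation extends to real combinations. This covers every $\ell$ in the statement. ∎

Let $\mathscr V$ be the space of finite signed measures on $(0,\infty)$ whose Laplace transform lies in the span of the functions $1$, $t$ and $g(t)$. The transform of a non-zero measure is non-zero and vanishes at infinity, so it is not affine. Hence $\dim\mathscr V\le1$.

Let $D$ be a dense subset of $(0,\infty)$. Let $\mathscr K$ be the space of bounded functions $r\mapsto\int e^{-rt}\ell(dt)$, where $\ell$ is a finitely supported signed measure on $D$ that annihilates $1$, $t$ and $g$. By linear duality and continuity, a finite signed measure belongs to $\mathscr V$ if and only if it annihilates $\mathscr K$.

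**Lemma 4**

*Let $N$ be a non-zero finite positive measure on $(0,\infty)^m$ such that $\int\prod_jk(r_j)\,N(dr)=0$ for all $k\in\mathscr K$. Then $\psi$ is of reinforcement type, and $\mathscr V$ is spanned by $F$.*

*Proof of lemma 4*

We may assume that $N$ is symmetric. By polarization,

$$\int\prod_jk_j(r_j)\,N(dr)=0\qquad\text{for all }k_1,\dots,k_m\in\mathscr K.\tag{12}$$

Suppose that $\mathscr V$ contains no probability measure. Then there is a bounded, strictly positive Borel function $k_*$ annihilated by $\mathscr V$. Indeed, if $\mathscr V=\{0\}$, take $k_*=1$. Otherwise a generator of $\mathscr V$ has non-zero positive and negative parts, and we let $k_*$ be the reciprocal of their total masses on the two sets of a Hahn decomposition.

Fix all the functions in (12) but one, and integrate out their variables. The resulting signed measure in the remaining variable annihilates $\mathscr K$. It therefore belongs to $\mathscr V$ and annihilates $k_*$. In this way $k_1,\dots,k_m$ can be replaced by $k_*$, one at a time. We arrive at $\int\prod_jk_*(r_j)\,N(dr)=0$, which is impossible.

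So $\mathscr V$ contains a probability measure $F$. Its transform is $\varphi=c_0+c_1t+c_2g$ with $c_2\ne0$. Letting $t\downarrow0$ gives $c_0=1$. This is (3), with $\lambda=-1/c_2$ and $\kappa=c_1$. ∎

*Proof of theorem 1*

Suppose that a conjugate experiment has order $m$, with $1\le m<\infty$. Let $A$ be the complement of the set of atoms of $\alpha$. Then $\mathbb P(r_m>0)>0$. So there is a function $\mathbf y=b_0h(v_0+\cdot)$ for which the conclusion of lemma 3 holds and $N_{\mathbf y}((0,\infty)^m)>0$. Points with some $\rho_j=0$ contribute nothing to (10), because $\ell(1)=0$.

In the variable $t=h(v_0+w)$ we have $\mathbf y=b_0t$ and $\mathbf y'=b_0g(t)$. Hence lemma 4 applies, with $D=h(v_0+\mathbb Q)$ and with $N$ the image under $\rho\mapsto b_0\rho$ of the restriction of $N_{\mathbf y}$ to $(0,\infty)^m$. Thus $\psi$ is of reinforcement type.

Conversely, the experiment of lemma 1 has order one when $\alpha$ has a non-null diffuse part. ∎

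*Proof of theorem 2*

The 'if' part is lemma 1 with $\tau=\infty$. For the converse, put $\beta=C\alpha+R\delta_X$. Let $A$ be any Borel set with $\alpha(A)>0$ that contains no atom of $\alpha$. We use the preceding lemmas with

$$m=1,\qquad b=C\alpha(A),\qquad r_1=R\,\mathbf 1\{X\in A\}.$$

*Step 1: the exponent.* Taking means in (1) gives $\alpha(A)/a=\mathbb E[\beta(A)/\beta(\mathbb X)]$. On $\{X\notin A\}$ the ratio inside the expectation is strictly less than $\alpha(A)/a$. Hence $\mathbb P(X\in A)>0$, the experiment has order one, and (3) holds by theorem 1.

*Step 2: coordinates.* Put $k(v)=h(v+1)-h(v)$. Since $h''=g'(h)h'$, the ratio $k'(v)/k(v)$ is a weighted average of $g'(h)$ over $(v,v+1)$. Moreover $g''=-\lambda\varphi''$, so $g'(h)$ is strictly monotone. It follows that $q(v)=k(v+1)/k(v)$ has a nowhere vanishing derivative.

For the list $0,1,2$ we have $Y_1=b\,k(v)$ and $Y_2/Y_1=1+q(v)$. Thus $\Gamma$ is a diffeomorphism from $(0,\infty)\times\mathbb R$ onto an open subset of $(0,\infty)\times\mathbb R$. This has two consequences.

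First, $\mathbf y$ determines $(b,v)$. The law of $r_1$ given $(b,v)$ under $M$ is its law given $b$ under $\mathbb P$. By lemma 3, the restriction of this law to $(0,\infty)$ belongs a.s. to $\mathscr V$, and so it is a multiple of $F$. In other words,

$$\mathbb P(X\in A,\ R\in\cdot\mid C)=\mathbb P(X\in A\mid C)\,F.\tag{13}$$

Secondly, every $\Theta\in C_c^\infty((0,\infty)\times\mathbb R)$ can be written as $\Theta(b,v)=\Psi(y)$ for a test function $\Psi$.

*Step 3: the law of $(R,X)$ given $C$.* By (13) and (6), the mean of $z_1$ given $C$ and $X\in A$ is

$$(1,1,1)+\kappa\,\partial_by-(\lambda b)^{-1}\partial_vy .$$

The corresponding mean of $-z_1\cdot\nabla\Psi$ is therefore $\Theta+\mathcal D\Theta$, where

$$\mathcal D=(\lambda b)^{-1}\partial_v-\kappa\,\partial_b .$$

Let $B$ be disjoint from $A$. Put $p=\alpha(B)/\alpha(A)$ and $H(b,v)=e^{-pbh(v)}$. Since $\beta(B)=pb+R\,\mathbf 1\{X\in B\}$, lemma 2 becomes

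$$\mathbb E\int H\Big[\Theta-\mathbf 1\{X\in B\}\big(1-e^{-Rh(v)}\big)\Theta+\mathbf 1\{X\in A\}\,\mathcal D\Theta\Big]dv=\int(H\Theta)(\alpha(A),v)\,dv.\tag{14}$$

Write (14) a second time, with $B=\varnothing$ and with $H\Theta$ in place of $\Theta$. The right-hand side is unchanged. By (6), $\mathcal DH=-p\{1-\varphi(h)\}H$. Subtracting the two identities gives

$$\mathbb E\int H\Theta\,\Big[\mathbf 1\{X\in B\}\big(1-e^{-Rh(v)}\big)-p\,\mathbf 1\{X\in A\}\big\{1-\varphi(h(v))\big\}\Big]dv=0 .$$

Here $H\Theta$ is an arbitrary smooth function of compact support. Hence, for all $t>0$ and $\chi\in C_c^\infty(0,\infty)$,

$$\mathbb E\big[\chi(C)\,\mathbf 1\{X\in B\}(1-e^{-Rt})\big]=p\,\{1-\varphi(t)\}\,\mathbb E\big[\chi(C)\,\mathbf 1\{X\in A\}\big].$$

Let $t\to\infty$, and then use the uniqueness of Laplace transforms. This gives

$$\mathbb P(X\in B,\ R\in\cdot\mid C)=p\,\mathbb P(X\in A\mid C)\,F .$$

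The choice $B=A^c$ yields $\mathbb P(X\in A\mid C)=\alpha(A)/a$. Together with (13), we have shown that

$$\mathbb P(X\in S,\ R\in\cdot\mid C)=\frac{\alpha(S)}a\,F$$

whenever $S$ is an admissible set $A$ or is disjoint from one. Every Borel set is a disjoint union of two such sets: the atoms of $\alpha$ that it contains, and the remainder. So $C$, $R$ and $X$ are independent, with $R\sim F$ and $X\sim\alpha/a$.

*Step 4: the law of $C$.* In (14) take $B=\varnothing$ and $\Theta(b,v)=\chi(b/\alpha(A))\,\theta(v)$, with $\int\theta\,dv=1$. Writing $\omega=\kappa/a$, we get

$$\mathbb E[\chi(C)-\omega\chi'(C)]=\chi(1),\qquad\chi\in C_c^\infty(0,\infty).$$

Thus the law $L$ of $C$ satisfies $L+\omega L'=\delta_1$ in the sense of distributions on $(0,\infty)$. If $\omega=0$, then $C=1$. Otherwise $L$ has density

$$\omega^{-1}e^{-(c-1)/\omega}\big(\mathbf 1\{c>1\}+K\big),\qquad c>0,$$

for some constant $K$. If $\omega<0$, finiteness of $L$ forces $K=-1$. The total mass is then $1-e^{1/\omega}<1$, which is impossible. If $\omega>0$, total mass one forces $K=0$. Hence $\kappa\ge0$, so that $\lambda>0$, and $C$ has the law of $1+\kappa W/a$. ∎

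*Proof of theorem 3*

In a one-point scheme, $Q_{\alpha_{n-1}}=\mathbb E[Q_{\alpha_n}\mid\mathscr G_{n-1}]$ a.s., and $\alpha_{n-1}$ has a non-null diffuse part. Apply theorem 2 to a regular conditional law of $(C_n,R_n,X_n)$. This gives (3) with $\lambda>0$, and the stated conditional law.

Conversely, assume (3) with $\lambda>0$. Generate $n$ steps by (5), and then draw $\tilde P$ from $Q_{\alpha_n}$. By lemma 1, the joint laws of $\tilde P$ and the first $n$ steps are consistent in $n$. Kolmogorov's extension theorem provides the scheme.

The martingale $p_n=\alpha_n(B)/a_n=\mathbb E[\tilde P(B)\mid\mathscr G_n]$ converges a.s. to some $p_\infty$. Also $a_n\ge R_1+\dots+R_n\to\infty$ a.s. By (4) and bounded convergence,

$$\mathbb E\big[(\tilde P(B)-p_\infty)^2\big]=\lim_n\mathbb E\big[p_n(1-p_n)\mathcal I_{a_n}\big]=(1-\gamma)\,\mathbb E[p_\infty(1-p_\infty)].$$

So $\gamma=1$ implies identification. Conversely, assume identification and choose $B$ with $0<\alpha(B)<a$. Then $p_\infty=\tilde P(B)\in(0,1)$ a.s., and the display forces $\gamma=1$. ∎

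*Proof of corollary 1*

The variables $C_1$ and $R_1$ are functions of $X_1$ and are independent of it, so they are constant. Hence $\kappa=0$ and $F=\delta_r$ for some $r>0$. Solving (2) with $g(t)=\lambda(1-e^{-rt})$ gives the stated $\psi$, with $\gamma=\lambda r$. The other assertions follow from theorem 3. ∎

*Proof of corollary 2*

Assume (i), and adjoin the mixing variables $(C,R)$ to $(\tilde P,X)$. By theorem 2, (3) holds with $\lambda>0$ and $(C,R,X)$ satisfies (5). Conditioning on $(C,R,X)$,

$$\mathbb E[\tilde P(\{X\})]=\mathbb E\Big[\frac R{a+\kappa W+R}\Big]=\int_0^\infty e^{-at}\,\frac{-\varphi'(t)}{1+\kappa t}\,dt .$$

The left-hand side is also the probability that two ordinary observations coincide. For diffuse $\alpha$ this equals $\mathcal I_a$ (James *et al.*, 2006, lemma 1). By (4),

$$\mathcal I_a=1-\gamma+\lambda\int_0^\infty e^{-at}\varphi''(t)\,dt .$$

The two expressions agree for all $a>0$. Letting $a\to\infty$ gives $\gamma=1$, and then $\lambda(1+\kappa t)\varphi''=-\varphi'$. If $\kappa=0$, it follows that $F=\delta_{\bar r}$ and $\psi(u)=\bar r^{-1}\log(1+cu)$. If $\kappa>0$, put $\sigma=\lambda\kappa\in(0,1)$. Then $\varphi(t)=(1+\kappa t)^{1-1/\sigma}$ and $\psi(u)=\kappa^{-1}\{(1+cu)^\sigma-1\}$. This proves (ii).

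Assume (ii). Constant factors can be absorbed into $\alpha$ and into the scale of $\xi_\alpha$. The gamma case is Ferguson's theorem, so let $\psi(u)=(1+u)^\sigma-1$. Put $T=\xi_\alpha(\mathbb X)$. Given $(\xi_\alpha,X)$, let $U$ be exponential with rate $T$. For $f\ge0$ we have

$$\psi\big(u+(1+u)f\big)=\psi(u)+\{1+\psi(u)\}\psi(f),\qquad \psi'\big(u+(1+u)f\big)=\psi'(u)\,\varphi(\psi(f)).$$

Differentiating the Laplace functional of $\xi_\alpha$ therefore gives

$$\mathbb E\big[\xi_\alpha(dx)\,e^{-uT-(1+u)\xi_\alpha(f)}\big]=\alpha(dx)\,\psi'(u)e^{-a\psi(u)}\;\varphi\big(\psi(f(x))\big)\,e^{-\{1+\psi(u)\}\int\psi(f)\,d\alpha}.$$

Thus $X\sim\alpha/a$, and $W=a\psi(U)$ is standard exponential and independent of $X$. Given $(X,U)$, the measure $(1+U)\xi_\alpha$ has the law of $\xi_\beta$, where $\beta=(1+W/a)\alpha+R\delta_X$ and $R\sim F$. This proves (i).

It also shows that, for every parameter, the step (5) and ordinary sampling give the same joint law of $(\tilde P,X)$. Applied to $\alpha_{n-1}$, this yields $\mathbb P(X_n\in\cdot\mid\tilde P,\mathscr G_{n-1})=\tilde P$, which is the last assertion. ∎

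The same calculation applies to the prior exponent $\psi_0(u)=u^\sigma$, with the scale factor $u$ in place of $1+u$. Indeed,

$$\psi_0(u+uf)=u^\sigma+u^\sigma\psi(f),\qquad \psi_0'(u+uf)=\psi_0'(u)\,\varphi(\psi(f)).$$

So the normalized stable prior equals $\mathbb E[Q_{(W/a)\alpha+R\delta_X}]$, formed with the generalized gamma exponent.

*Proof of proposition 3*

Lemmas 2 and 3 allow any $\psi_0$. Hence the proof of theorem 1 shows that $\psi$ is of reinforcement type. In particular, $g'$ has finite limits at $0$ and at $\infty$. Put

$$J_v(w)=\frac{h(v+w)-h(v)}{h(v+1)-h(v)},\qquad J^0(w)=\frac{h_0(w)-h_0(0)}{h_0(1)-h_0(0)} .$$

Since $(\log h')'=g'(h)$, the map $v\mapsto J_v(w)$ extends continuously to $[-\infty,\infty]$. At each endpoint, $J_v(w)$ is proportional to $\int_0^we^{cx}dx$ for some constant $c$.

Fix a list. The cone

$$\big\{\big(sJ_v(w_i)\big)_{1\le i\le d}:\ s>0,\ v\in[-\infty,\infty]\big\}$$

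is closed in $(0,\infty)\times\mathbb R^{d-1}$ and contains the range of $\Gamma$. It must contain $(J^0(w_i))_{1\le i\le d}$. Otherwise we could choose $\eta\ge0$, supported away from the cone, for which the left-hand side in lemma 2 vanishes and the right-hand side is positive.

So, for each list, the set of $v\in[-\infty,\infty]$ such that $J_v=J^0$ on that list is compact and non-empty. By the finite intersection property, $J_v=J^0$ on $\mathbb R$ for some $v$.

If $v$ is finite, letting $w\to-\infty$ shows that $h_0=K\,h(v+\cdot)$ for some $K>0$. Then $\psi_0(u)=K\psi(e^vu)$, and $\mathscr Q_{\psi_0}=\mathscr Q_\psi$. If $v$ is infinite, then $h_0'(w)$ is proportional to $e^{cw}$. As $h_0(-\infty)=0$, we must have $c>0$, and $\psi_0(u)$ is proportional to $u^c$. ∎
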